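\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{countexa}[thm]{Counter-example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.}~}{\hfill$\Box$\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\s}{\mathbf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\,\mathrm d}

\title{Limit value for partially observed control\\ with rare transitions and general means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
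\maketitle

\begin{abstract}
We study Markov decision processes with finitely many hidden states in which some transitions have a small probability $\eps$. We prove that on horizons proportional to $1/\eps$ the values converge as $\eps\to0$. No ergodicity, controllability or observability is assumed. This time scale is optimal: for every $\delta>0$ there is a finite model whose value at the discount rate $\eps^{1+\delta}$ has no limit.

The convergence is a case of a theorem on linear nonexpansive systems with signals and concave costs, where a probability on the stages (the evaluation) weights both the costs and a linear perturbation of the dynamics. If the total variation of the evaluations vanishes and the continuation values are totally bounded, as they always are in finite dimension, then the values converge. The limit is independent of the evaluations and is given by a product formula. For finite models with linear costs, one randomized strategy reading a coarse clock is nearly optimal for all evaluations of small total variation. We also deduce an averaging theorem for Lipschitz perturbations of stable bilinear control systems.
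\end{abstract}

\section{Introduction}

Consider a partially observed Markov decision process (POMDP) with a finite set $I$ of hidden states. At stage $t\ge1$ the controller chooses an action $a_t$ and pays a bounded cost $c(i_t,a_t)$. The next state $i_{t+1}$ and a signal $s_t$ are then drawn from
\begin{equation}\label{eq:pomdp}
p_\eps(\cdot\,|\,i_t,a_t)=(1-\eps)\,p(\cdot\,|\,i_t,a_t)+\eps\, q(\cdot\,|\,i_t,a_t).
\end{equation}
Only the signals are observed. The kernel $p$ is the ordinary dynamics, and $q$ describes rare events such as failures or changes of regime. The two usual values, which are functions of the law of $i_1$, are

\smallskip
\noindent\textit{Ces\`aro mean}: \ $v^\eps_T=\inf\mathbb E\big[\frac1T\sum_{t=1}^Tc(i_t,a_t)\big]$,

\smallskip
\noindent\textit{Abel mean}: \ $v^\eps_\lambda=\inf\mathbb E\big[\sum_{t\ge1}\lambda(1-\lambda)^{t-1}c(i_t,a_t)\big]$.

\smallskip
For $\eps=0$ they converge as $T\to\infty$ and $\lambda\to0$, by a theorem of Rosenberg, Solan and Vieille \cite{RSV}. Rare events begin to matter when $T$ and $1/\lambda$ are of order $1/\eps$, and we ask whether a limit value exists on this scale. Under full observation such problems are solved by aggregating each ergodic class into one state. Under partial observation the state variable is the belief, and no such finite decomposition is available. Between two rare events the controller may gain or lose information, take irreversible decisions, and run experiments whose length depends on $\eps$. The next example shows that this can destroy convergence.

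\begin{exa}\label{exa:machine}\rm
Fix $\delta>0$. A machine costs $0$ per stage while it is working, and $1$ otherwise. A working machine breaks down with probability $\eps$ and enters a workshop. There it is either faulty or sound, and it arrives faulty. If the controller plays \emph{repair}, a fair coin is tossed. On tails the machine becomes faulty. On heads a sound machine stays sound, and a faulty one becomes sound with probability $1-2^{-\delta}$. If he plays \emph{restart}, a sound machine works again and a faulty one is scrapped forever. He observes everything except whether the machine in the workshop is sound. We show in Section \ref{sec:long} that for $\lambda=\eps^{1+\delta}$ the value $v^\eps_\lambda$ has no limit.
\end{exa}

We prove that this never happens on the scale $1/\eps$. Our tool is the theory of general means of Renault \cite{R14} and of Li, Quincampoix and Renault \cite{LQR}. An \emph{evaluation} is a probability $\theta=(\theta_t)_{t\ge1}$ on the stages, and a sequence of evaluations satisfies the \emph{long-term condition} (LTC) if $\sum_t|\theta^k_{t+1}-\theta^k_t|\to0$. In these papers $\theta$ weights the costs. Here it also drives the dynamics: stage $t$ has weight $\theta_t$, and a rare event occurs at stage $t$ with probability $\theta_t$. The unnormalized belief then follows a linear system
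\begin{equation}\label{eq:dyn}
x_{t+1}=\big(M(a_t,s_t)+\theta_tN(a_t,s_t)\big)x_t ,
\end{equation}
where $M$ is nonexpansive for the $\ell^1$ norm. We study \eqref{eq:dyn} in an arbitrary normed space, with concave costs, and denote its value by $V_\theta$.

Our main result (Theorem \ref{thm:main}) is that under the LTC the values $V_{\theta^k}$ converge as soon as the continuation values form a totally bounded family. This is automatic in finite dimension. The limit does not depend on $(\theta^k)_k$ and equals
\begin{equation}\label{eq:V*}
V^*=\lim_{n\to\infty}(\Phi_{1/n})^n\,0,\qquad \Phi_h\varphi=\sup_{|\mu|=h}\ \inf_{t\ge0}\ P^t\,\Psi_\mu\varphi .
\end{equation}
Here $\mu$ is a finite sequence of weights of sum $h$, $\Psi_\mu\varphi$ is the value with weights $\mu$ and terminal cost $\varphi$, and $P$ is the Bellman operator of a stage of weight zero. For finite models with linear costs we also obtain a form of uniform value (Theorem \ref{thm:unif}). A single randomized strategy, which is only told when the elapsed weight crosses a multiple of $1/n$, is $O(1/n)$-optimal for all evaluations of small total variation.

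Two consequences follow. The first is the convergence of $v_T^\eps$ and $v_\lambda^\eps$ when $\eps T$ or $\eps/\lambda$ has a finite limit (Corollary \ref{cor:pomdp}). The second is an averaging theorem for $y'=\eps^{-1}F(u)y+b(y,u)$, for any Lipschitz field $b$ and any continuous cost, provided that the bilinear system $y'=F(u)y$ is nonexpansive for some norm (Corollary \ref{cor:ode}).

For unperturbed problems, limit and uniform values without ergodicity were obtained in \cite{RSV,R11,QR}, and extended to general means in \cite{R14,LQR,RV}. For perturbed linear semigroups without control, the limit theorem goes back to Kurtz \cite{Kurtz}. Results with control use additional structure: ergodic classes of a fully observed chain \cite{DQ,PK}, an ergodic fast subsystem \cite{Gai,AB}, a weakly coupled nonexpansive fast subsystem \cite{QS}, or a hidden state that moves only through the rare events \cite{CRRV,Sorin}. To our knowledge, convergence for arbitrary $p$ and $q$ in \eqref{eq:pomdp} is new, even when there are no signals.

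The proofs in \cite{R14,LQR} rest on the concavity of $\theta\mapsto V_\theta$, which is lost when $\theta$ enters the dynamics. Our starting point is that a block of stages of weight $h$ contains two rare events with probability $O(h^2)$. Up to this error the weights of the block are the law of the date of a single hidden event, and the value is concave in this law. The convolution argument of \cite{R14,LQR} can then be applied block by block.

Section \ref{sec:prelim} describes the model. Section \ref{sec:weights} studies how the values depend on the weights. The main results and their consequences are given in Section \ref{sec:main}, and the two theorems are proved in Section \ref{sec:proof}. Longer horizons are discussed in Section \ref{sec:long}.

\section{Preliminaries}\label{sec:prelim}

Let $E$ be a real normed space, $A$ a nonempty set of actions, and $S$ a finite or countable set of signals. We are given linear maps $M(a,s),N(a,s):E\to E$ and a cost $g:E\times A\to\RR$. We assume that, for some $K\ge0$ and all $a\in A$ and $x\in E$,
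\begin{equation}\label{eq:H}
\begin{cases}
\sum_{s}\|M(a,s)x\|\le\|x\|,\qquad \sum_{s}\|N(a,s)x\|\le K\|x\|,\\[2pt]
g(\cdot,a)\text{ is concave, positively homogeneous and $1$-Lipschitz.}
\end{cases}
\end{equation}
The Lipschitz constant $1$ is a normalization. We set $\Lambda=e^K$ and $D=1+K\Lambda(\Lambda+1)$. The letter $C$ denotes constants that depend only on $K$.

\medskip
\noindent\textbf{Weights} \ A \emph{weight sequence} is a sequence $\theta=(\theta_t)_{t\ge1}$ of nonnegative numbers whose mass $|\theta|=\sum_t\theta_t$ is at most $1$. It is an evaluation if $|\theta|=1$. Its shift is $\T\theta=(0,\theta_1,\theta_2,\dots)$, and its tails are $\theta_{>t}=(\theta_{t+1},\theta_{t+2},\dots)$ for $t\ge0$. A \emph{word} is a finite weight sequence. Words are padded with zeros when they are added or compared in $\ell^1$.

\medskip
\noindent\textbf{Long-term condition} \ We put
$$TV(\theta)=\|\theta-\T\theta\|_1=\theta_1+\sum_{t\ge1}|\theta_{t+1}-\theta_t|.$$
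The term $\theta_1$ is at most the sum that follows it, so the LTC means that $TV(\theta^k)\to0$.

\medskip
\noindent\textbf{Strategies and values} \ A strategy $\sigma$ assigns an action to each finite history of signals. Given $\sigma$ and $\theta$, we define linear maps indexed by histories by
$$M^\theta_\emptyset=\mathrm{Id},\qquad M^\theta_{\s s}=(M+\theta_tN)(\sigma(\s),s)\,M^\theta_\s\qquad(\s\in S^{t-1},\ s\in S),$$
and we write $M_\s$ when $\theta=0$. By induction on $t$,
\begin{equation}\label{eq:mass}
\sum_{\s\in S^t}\|M^\theta_\s x\|\le e^{K|\theta|}\|x\|,\qquad \sum_{\s\in S^t}\|M^\theta_\s x-M_\s x\|\le(e^{K|\theta|}-1)\|x\|.
\end{equation}
The value at the initial state $x$ is
$$V_\theta(x)=\inf_\sigma\ \sum_{t\ge1}\theta_t\sum_{\s\in S^{t-1}}g\big(M^\theta_\s x,\sigma(\s)\big).$$
This function is concave, positively homogeneous and $\Lambda|\theta|$-Lipschitz.

\medskip
\noindent\textbf{Bellman operators} \ Let $\HH$ be the space of positively homogeneous Lipschitz functions on $E$. For $r\in[0,1]$ and $\varphi\in\HH$, let
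$$\Psi_r\varphi(x)=\inf_{a\in A}\Big\{r\,g(x,a)+\sum_s\varphi\big((M+rN)(a,s)x\big)\Big\},\qquad P=\Psi_0 .$$
For a word $\alpha=(\alpha_1,\dots,\alpha_T)$ we set $\Psi_\alpha=\Psi_{\alpha_1}\circ\dots\circ\Psi_{\alpha_T}$. The dynamic programming principle reads
\begin{equation}\label{eq:dpp}
V_\theta=\Psi_{(\theta_1,\dots,\theta_t)}V_{\theta_{>t}} .
\end{equation}
For $h\in[0,1]$, the operator $\Phi_h$ is defined pointwise by \eqref{eq:V*}, where $\mu$ ranges over the words of mass $h$ and $t$ over the nonnegative integers.

\medskip
\noindent\textbf{Uniform convergence} \ We fix a cone $\X\ne\{0\}$ that is mapped into itself by all the maps $(M+rN)(a,s)$, $r\in[0,1]$. One may always take $\X=E$. Convergence and total boundedness refer to the seminorm
$$|\varphi|_\X=\sup\big\{|\varphi(x)|/\|x\|:\ x\in\X,\ x\ne0\big\}.$$

\begin{defi}
The system has the \textbf{general limit value} $V$ if $|V_{\theta^k}-V|_\X\to0$ for every sequence of evaluations satisfying the LTC.
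\end{defi}

The following examples satisfy \eqref{eq:H}.

\begin{exa}[POMDP]\label{exa:pomdp}\rm
Take $E=\RR^I$ with the $\ell^1$ norm and $|c|\le1$. Let
$$(M(a,s)x)(j)=\sum_ix(i)\,p(j,s\,|\,i,a),\qquad g(x,a)=\sum_ix(i)\,c(i,a),$$
and define $N$ from $q-p$ as $M$ is defined from $p$. If $x$ is the law of $i_1$, then $(M^\theta_\s x)(i)$ is the probability of having observed $\s$ and of being in state $i$. Concave costs also allow one to penalize uncertainty about the state. Quantum systems under repeated measurement are obtained in the same way, with Hermitian matrices and the trace norm.
\end{exa}

\begin{exa}[Nonexpansive dynamics with hidden shocks]\label{exa:shock}\rm
Let $Y$ be a compact metric space, and let $f_a:Y\to Y$ and $c(\cdot,a):Y\to[0,1]$ be $1$-Lipschitz. At stage $t$ the state $y$ moves to $f_a(y)$ with probability $1-\theta_t$. Otherwise it jumps according to a law $q_a(y)$, which is Lipschitz in $y$ for the Wasserstein distance, uniformly in $a$. Nothing is observed. Here $E$ is the space of signed measures on $Y$ with the total variation norm. The expected cost of a sequence of actions is a Lipschitz function of the initial point, with a constant independent of $\theta$ and of the actions. Thus $V_\theta(x)=\inf_{w\in W_\theta}\int w\dd x$, where all the sets $W_\theta$ lie in one compact subset of $C(Y)$. It follows that $\{V_\theta\}$ is totally bounded.
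\end{exa}

By Theorem \ref{thm:main} below, the general limit value exists in both examples.

\section{On the dependence of the values on the weights}\label{sec:weights}

We begin with two elementary remarks.

\begin{rem}\label{rem:TV}\rm
One has $\sup_t\theta_t\le TV(\theta)$ and $\|\theta-\T^t\theta\|_1\le t\,TV(\theta)$. A block of consecutive terms of $\theta$, or a tail of $\theta$, has total variation at most $3\,TV(\theta)$.
\end{rem}

\begin{rem}\label{rem:err}\rm
Suppose that the linear maps of stage $t$ are changed by $R_t(a,s)$, with $\sum_s\|R_t(a,s)x\|\le e_t\|x\|$, and that the weighted cost $\theta_tg(x,a)$ is changed by at most $e_t\|x\|$. Let $e=\sum_te_t\le1$. For every strategy, the states of a given stage change by at most $e\exp(K+1)\|x\|$, summed over the histories. Hence the value changes by at most $Ce\|x\|$.
\end{rem}

\begin{lem}\label{lem:basic}
Let $\alpha,\beta$ be words of the same length, and let $\varphi,\varphi'\in\HH$.\\
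(a) $\Lip(\Psi_\alpha\varphi)\le e^{K|\alpha|}(\Lip\varphi+|\alpha|)$.\\
(b) $|\Psi_\alpha\varphi-\Psi_\alpha\varphi'|_\X\le e^{K|\alpha|}|\varphi-\varphi'|_\X$.\\
(c) If $\Lip\varphi\le\Lambda$, then $|\Psi_\alpha\varphi-\Psi_\beta\varphi|_\X\le\Lambda D\|\alpha-\beta\|_1$.
\end{lem}

\begin{proof}
We have $\sum_s\|(M+rN)(a,s)x\|\le(1+Kr)\|x\|$. This gives
$$\Lip(\Psi_r\varphi)\le r+(1+Kr)\Lip\varphi,\qquad |\Psi_r\varphi-\Psi_r\varphi'|_\X\le(1+Kr)|\varphi-\varphi'|_\X,$$
and (a) and (b) follow by induction. Next, $|\Psi_r\psi-\Psi_{r'}\psi|_\X\le|r-r'|(1+K\Lip\psi)$ for $\psi\in\HH$. To obtain (c), replace the letters of $\alpha$ by those of $\beta$ one at a time, from left to right. By (a), the function $\psi$ to the right of the current letter satisfies $1+K\Lip\psi\le D$. By (b), the operator to its left is $\Lambda$-Lipschitz.
\end{proof}

In particular $P$ is nonexpansive, $\Phi_h$ maps $\HH$ into itself, and
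\begin{equation}\label{eq:PhiLip}
|\Phi_h\varphi-\Phi_h\varphi'|_\X\le e^{Kh}|\varphi-\varphi'|_\X .
\end{equation}
The next lemma replaces the concavity of the value in the evaluation. Its error term does not depend on the length of the words.

\begin{lem}\label{lem:concave}
Let $\varphi\in\HH$ be concave and $\Lambda$-Lipschitz. Let $\alpha=\sum_j\nu_j\alpha^j$ be a finite convex combination of words of the same length and of mass $h$. Then
$$\Psi_\alpha\varphi(x)\ge\sum_j\nu_j\Psi_{\alpha^j}\varphi(x)-DKh^2\|x\|\qquad\text{for all }x\in E.$$
\end{lem}

\begin{proof}
Let $T$ be the length. We write the state as the sum of an unperturbed part $x$ and a first-order correction $\xi$. For any word $\alpha$ of length $T$, define $G_{T+1}(\alpha;x,\xi)=\varphi(x+\xi)$ and, for $t\le T$,
$$G_t(\alpha;x,\xi)=\inf_a\Big\{\alpha_tg(x,a)+\sum_sG_{t+1}\big(\alpha;\,Mx,\,M\xi+\alpha_tNx\big)\Big\},$$
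where $M$ and $N$ are taken at $(a,s)$. For each fixed $x$, the function $G_t$ is jointly concave in $(\alpha,\xi)$. This follows by backward induction, because $Mx$ does not depend on $(\alpha,\xi)$ and $M\xi+\alpha_tNx$ is linear in $(\alpha,\xi)$.

Put $F_t=\Psi_{(\alpha_t,\dots,\alpha_T)}\varphi$ and $m_t=\alpha_t+\dots+\alpha_T$, with $F_{T+1}=\varphi$ and $m_{T+1}=0$. We claim that
\begin{equation}\label{eq:second}
|G_t(\alpha;x,\xi)-F_t(x+\xi)|\le D\Big(m_t\|\xi\|+\tfrac K2m_t^2\|x\|\Big).
\end{equation}
This holds for $t=T+1$. Assume it for $t+1$. In the formula for $F_t(x+\xi)=\Psi_{\alpha_t}F_{t+1}(x+\xi)$, replace $g(x+\xi,a)$ by $g(x,a)$, and drop the term $\alpha_tN\xi$ from the argument of $F_{t+1}$. The error is at most $\alpha_t(1+K\Lip F_{t+1})\|\xi\|\le D\alpha_t\|\xi\|$. Then replace $F_{t+1}$ by $G_{t+1}$. After summation over $s$, this second error is at most
$$D\Big(m_{t+1}\big(\|\xi\|+K\alpha_t\|x\|\big)+\tfrac K2m_{t+1}^2\|x\|\Big).$$
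Since $2m_{t+1}\alpha_t+m_{t+1}^2\le m_t^2$, the claim follows.

Taking $t=1$ and $\xi=0$ in \eqref{eq:second}, we see that on words of mass $h$ the map $\alpha\mapsto\Psi_\alpha\varphi(x)$ is within $\frac12DKh^2\|x\|$ of a concave function. This proves the lemma.
\end{proof}

\section{Main results}\label{sec:main}

Formula \eqref{eq:V*} describes a game in $n$ rounds. In each round an adversary announces how a weight $1/n$ will be spread over the coming stages. The controller may first run the unperturbed system, at no cost, for as many stages as he likes. He then plays the announced stages.

\begin{thm}\label{thm:main}
Assume \eqref{eq:H}. Let $(\theta^k)_k$ be a sequence of evaluations satisfying the LTC, and let $\mathcal V=\{V_{\theta^k_{>t}}:k\ge1,\ t\ge0\}$ be the family of continuation values.\\
(i) $\mathcal V$ is totally bounded if and only if there is a continuous map $m\mapsto V^*_m$ from $[0,1]$ to $(\HH,|\cdot|_\X)$ such that
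$$\sup_{t\ge0}\ \big|V_{\theta^k_{>t}}-V^*_{|\theta^k_{>t}|}\big|_\X\xrightarrow[k\to\infty]{}0 .$$
In particular $V_{\theta^k}$ then converges to $V^*=V^*_1$.\\
(ii) In that case $PV_m^*=V_m^*$ on $\X$, and
$$\big|V^*_m-(\Phi_{m/n})^n0\big|_\X\le\frac{\Lambda DK}{n}\qquad\text{for all }n\ge1\text{ and }m\in[0,1].$$
Hence the limit does not depend on the sequence $(\theta^k)_k$.\\
(iii) If $E$ has finite dimension, then $\mathcal V$ is always totally bounded, and $V^*$ is the general limit value.
\end{thm}

\begin{rem}\rm
When $N=0$ we can take $K=0$ and $n=1$. Then (ii) gives $V^*=\sup_\mu\inf_tV_{\T^t\mu}$, the formula of \cite{R14,LQR}. In that case those papers need total boundedness only for $\{V_{\theta^k}\}$, and not for the continuation values.
\end{rem}

The second result says that the controller needs very little knowledge of $\theta$. Given $n\ge2$ and an evaluation $\theta$, let $\tau_j$ be the first $t$ such that $\theta_1+\dots+\theta_t\ge j/n$. A clock ticks at the end of each of the stages $\tau_1,\dots,\tau_{n-1}$. An \emph{$n$-clock strategy} chooses each action as a function of the past signals, the past ticks and a private random variable. It does not otherwise depend on $\theta$.

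\begin{thm}\label{thm:unif}
Assume \eqref{eq:H}, with $E$ of finite dimension, $\X=E$, $A$ and $S$ finite, and $g(\cdot,a)$ linear. For every $n\ge2$ there is $\eta>0$ with the following property. For every $x\in E$ there is an $n$-clock strategy whose expected cost is at most
$$V^*(x)+\frac Cn\|x\|$$
under every evaluation $\theta$ with $TV(\theta)\le\eta$. The constant $C$ depends only on $K$.
\end{thm}

We now answer the question of the introduction. The hypothesis of the next corollary holds for \eqref{eq:pomdp}, with $\dot p=q-p$.

\begin{cor}\label{cor:pomdp}
Consider POMDPs with a finite state set, any action set, at most countably many signals and a bounded cost. Suppose that $p_\eps=p+\eps\dot p+o(\eps)$ in $\ell^1(I\times S)$, uniformly in $(i,a)$, with $\dot p$ bounded in this norm. Let $\kappa\in[0,\infty)$. Then $v^\eps_T$ has a limit as $T\to\infty$ and $\eps T\to\kappa$, and $v^\eps_\lambda$ has a limit as $\lambda\to0$ and $\eps/\lambda\to\kappa$. Both convergences are uniform in the initial law.
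\end{cor}

\begin{proof}
We may assume $|c|\le1$. Let $M$, $M_\eps$ and $\dot M$ be the maps associated with $p$, $p_\eps$ and $\dot p$ as in Example \ref{exa:pomdp}, and take $\X=E$. If $\eps T\to\kappa$, then $M_\eps=M+\frac1T\kappa\dot M+o(\frac1T)$. The first claim follows from Remark \ref{rem:err} and Theorem \ref{thm:main}(iii), with $N=\kappa\dot M$ and $\theta$ uniform on $T$ stages.

For the second claim, fix $R>0$ and keep only the first $T=\lceil R/\lambda\rceil$ stages. This changes $v_\lambda^\eps$ by at most $e^{-R}$. We put the discount factor into the dynamics, and note that
$$(1-\lambda)M_\eps=M+\tfrac1TR(\kappa\dot M-M)+o(\tfrac1T),\qquad \lambda=\tfrac RT+o(\tfrac1T).$$
The same argument, with $N=R(\kappa\dot M-M)$, shows that the truncated values converge. Since $R$ is arbitrary, so do the values $v_\lambda^\eps$.
\end{proof}

In the absence of signals, the perturbation and the cost may be nonlinear. We state this in the continuous-time framework of \cite{LQR}. Let $U$ be a compact metric space and $F:U\to\RR^{d\times d}$ a continuous map. Let $b:\RR^d\times U\to\RR^d$ and $c:\RR^d\times U\to\RR$ be continuous, with $b(\cdot,u)$ $L$-Lipschitz for all $u$. For a probability density $\theta$ on $\RR_+$ and measurable controls $u(\cdot)$, consider
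\begin{equation}\label{eq:ode}
y'=F(u)y+\theta(t)\,b(y,u),\quad y(0)=y_0,\qquad J_\theta(y_0)=\inf_{u(\cdot)}\int_0^\infty c\big(y(t),u(t)\big)\theta(t)\dd t .
\end{equation}
For densities, the LTC of \cite{LQR} means that $\Delta(\theta^k)\to0$, where
$$\Delta(\theta)=\sup_{0\le r\le1}\int_0^\infty|\theta(t+r)-\theta(t)|\dd t .$$

\begin{cor}\label{cor:ode}
Suppose that some norm on $\RR^d$ is nonincreasing along all solutions of $y'=F(u(t))y$. Then there is a function $J^*$ such that $J_{\theta^k}\to J^*$ locally uniformly, for every sequence of densities satisfying the LTC.
\end{cor}

The hypothesis is equivalent to the uniform boundedness of the fundamental matrices of $y'=F(u(t))y$. The norm is arbitrary, so controlled Kolmogorov, consensus and Lindblad equations are covered.

\medskip
\begin{proof}
Let $y_0$ range over a bounded set. It is enough to approximate $J_\theta$, uniformly in $\theta$ and $y_0$, by values for which the conclusion holds. We do this by a finite Carleman linearization of the Picard iterates.

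\emph{Step 1: a polynomial cascade.} By Duhamel's formula and Gronwall's lemma, the solutions of \eqref{eq:ode} stay in a ball that does not depend on $\theta$ and $u$. Define $y^0,y^1,\dots$, all starting from $y_0$, by
\begin{equation}\label{eq:cascade}
(y^0)'=F(u)y^0,\qquad (y^{j+1})'=F(u)y^{j+1}+\theta(t)\,b(y^j,u).
\end{equation}
Then $\|y(t)-y^{j+1}(t)\|\le L\int_0^t\theta\,\|y-y^j\|$. Hence $\sup_t\|y-y^j\|=O(L^j/j!)$, uniformly in $\theta$ and $u$. Fix a large $n$ and replace $y$ by $y^n$ in the cost.

Next approximate $b$ and $c$ within $\delta$, on a larger ball times $U$, by polynomials in $y$ whose coefficients are continuous in $u$. By induction on $j$, the iterate $y^j$ changes by at most $\delta(1+L+\dots+L^{j-1})$ when $\delta$ is small. It therefore suffices to treat the cascade $(y^0,\dots,y^n)$ with polynomial $b$ and polynomial cost $c(y^n,u)$.

\emph{Step 2: linearization.} Let $e\ge1$ bound the degree of $b$, and give the coordinates of $y^j$ the degree $e^j$. Let $\mathcal P$ be the finite-dimensional space of polynomials in $(y^0,\dots,y^n)$ whose weighted degree is at most a fixed number, chosen so that $\mathcal P$ contains all the costs. Differentiation along either of the two vector fields in \eqref{eq:cascade} does not increase the weighted degree. So the functional $x(t)\in E=\mathcal P^*$ of evaluation at the current point solves a linear equation
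$$x'=\big(\mathcal F(u)+\theta(t)\mathcal B(u)\big)x$$
with bounded coefficients, and the cost is linear in $x$.

Equip $\mathcal P$ with the supremum norm on the product of the $n+1$ unit balls, and $E$ with the dual norm. The unperturbed flow maps this product into itself. Hence the flow of $x'=\mathcal F(u)x$ is nonexpansive.

\emph{Step 3: sampling.} Let $\theta_t=\int_{t-1}^t\theta$ for integers $t\ge1$. The density $\theta$ is within $2\Delta(\theta)$ in $L^1$ of the step function with values $\theta_t$, and the sequence $(\theta_t)_t$ has total variation at most $2\Delta(\theta)$. By Duhamel's formula, the value of the linear problem is Lipschitz in $\theta\in L^1$. We may thus replace $\theta$ by the step function.

Take as actions the controls on $[0,1]$, and let $S$ be a singleton. On a unit interval with constant density $r$, the fundamental matrix is $M(a)+rN(a)+O(r^2)$ and the cost is $r\,g(x,a)+O(r^2)\|x\|$, uniformly in $a$. Here $M(a)$ is nonexpansive, and $N(a)$ and the linear forms $g(\cdot,a)$ are bounded. Since $\sum_t\theta_t^2\le2\Delta(\theta)$, we conclude by Remark \ref{rem:err} and Theorem \ref{thm:main}(iii).
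\end{proof}

\begin{rem}\rm
For $\theta=\eps\mathbf 1_{[0,1/\eps]}$ and in the slow time $\tau=\eps t$, system \eqref{eq:ode} becomes $y'=\eps^{-1}F(u)y+b(y,u)$ on $[0,1]$. Let $\Pi$ be a linear map with $\Pi F(u)=0$ for all $u$, so that $\Pi y$ is a slow variable. For fixed $y_0$, the sets of curves $\Pi y(\cdot)$ converge in the Hausdorff distance of $C([0,1])$ as $\eps\to0$. Indeed, these curves are equi-Lipschitz. Let $\bar z$ be a limit of such curves along one sequence $\eps_k\to0$. Add $\tau$ to the state and take the cost $\|\Pi y-\bar z(\tau)\|$. Its limit value is $0$, so $\bar z$ is a limit of such curves along every sequence.
\end{rem}

We close the section by showing that, in the presence of signals, the concavity of $g$ cannot be dropped from Theorem \ref{thm:main}.

\begin{countexa}\rm
The hidden states are $0,1,0^*,1^*$, and the initial state is $0$. There are two actions. Under \emph{watch}, state $0$ moves with probability $\eps$ to state $1$ and emits the signal \emph{quiet}. Otherwise it stays at $0$ and emits \emph{quiet} or \emph{noise} with equal probabilities. State $1$ stays at $1$ and emits \emph{quiet}. The action \emph{freeze} moves $0$ to $0^*$ and $1$ to $1^*$. These two states are absorbing, and no information is received upon or after freezing. Let $\theta$ be uniform on $T=1/\eps$ stages, and let
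$$g(x,a)=-\tfrac15\max\big\{0,\ x(0^*)-4|x(1^*)-x(0^*)|\big\}.$$
All of \eqref{eq:H} holds except concavity. The cost is negative only after freezing at a moment when the odds of state $1$ against state $0$ lie in $(\frac34,\frac54)$. When the current run of quiet signals has length $n$, these odds equal
$$o_n=\eps\sum_{l=1}^n\Big(\frac2{1-\eps}\Big)^l .$$
If $T=3\cdot2^j$, then $o_j\to\frac23$ and $o_{j+1}\to\frac43$. Since $o_n$ increases with $n$, the value is $0$ for large $j$.

If $T=2^j$, then $o_{j-1}\to1$. Let the controller freeze after the first run of $j-1$ quiet signals. Once state $1$ is reached all signals are quiet, so he freezes by stage $T/2+j$ with probability at least $1-(1-\eps)^{T/2}$. After that, the cost per stage tends to $-\frac1{10}$. The upper limit of the values along $T=2^j$ is therefore at most $-(1-e^{-1/2})/20$, and there is no limit value.
\end{countexa}

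\section{Proof of the main results}\label{sec:proof}

The proof has three parts.
\begin{itemize}
\item Subsection \ref{sec:block} treats one block of weight $h$, and identifies its effect with $\Phi_h$ up to $O(h^2)$.
\item Subsection \ref{sec:iter} iterates this estimate and proves Theorem \ref{thm:main}.
\item Subsection \ref{sec:unif} constructs the strategies of Theorem \ref{thm:unif}.
\end{itemize}

\subsection{A preliminary result on one block}\label{sec:block}

The convolution in the next proof is the one used in \cite[Proposition 4.2]{R14} and \cite[Proposition 5.1]{LQR}.

\begin{pro}\label{pro:block}
Let $\varphi\in\HH$ be concave and $\Lambda$-Lipschitz, with $P\varphi=\varphi$ on $\X$. Let $\alpha^k$ be words with $|\alpha^k|\to h>0$ and $TV(\alpha^k)\to0$, and suppose that $\Psi_{\alpha^k}\varphi$ converges to $\psi\in\HH$. Then, for all $x\in\X$,
$$P\psi(x)=\psi(x)\qquad\text{and}\qquad\psi(x)\le\Phi_h\varphi(x)\le\psi(x)+DKh^2\|x\| .$$
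\end{pro}

\begin{proof}
All functions are considered on $\X$. Since $P\varphi=\varphi$, the function $\Psi_\alpha\varphi$ does not change when zeros are appended to $\alpha$. So Lemmas \ref{lem:basic}(c) and \ref{lem:concave} apply to words of different lengths. By Lemma \ref{lem:basic}(c), we may rescale the words and assume that $|\alpha^k|=h$.

We have $P\Psi_{\alpha^k}\varphi=\Psi_{\T\alpha^k}\varphi$, and this function is within $\Lambda D\,TV(\alpha^k)$ of $\Psi_{\alpha^k}\varphi$. Hence $P\psi=\psi$. As $P$ is nonexpansive, it follows that
$$|P^t\Psi_{\alpha^k}\varphi-\psi|_\X\le|\Psi_{\alpha^k}\varphi-\psi|_\X\qquad\text{for all }t\ge0 .$$
Taking $\mu=\alpha^k$ in \eqref{eq:V*} and letting $k\to\infty$, we obtain $\Phi_h\varphi\ge\psi$.

Now let $\mu$ be any word of mass $h$, and let $T$ be its length. The normalized convolution of $\alpha^k$ and $\mu$ can be written in two ways:
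$$\beta^k=\sum_{t\ge0}\frac{\alpha^k_{t+1}}h\,\T^t\mu=\sum_{j=0}^{T-1}\frac{\mu_{j+1}}h\,\T^j\alpha^k .$$
The second expression gives $\|\beta^k-\alpha^k\|_1\le T\cdot TV(\alpha^k)$, so that $\Psi_{\beta^k}\varphi\to\psi$. The first expression and Lemma \ref{lem:concave} give
$$\Psi_{\beta^k}\varphi(x)\ge\inf_{t\ge0}\Psi_{\T^t\mu}\varphi(x)-DKh^2\|x\|=\inf_{t\ge0}P^t\Psi_\mu\varphi(x)-DKh^2\|x\| .$$
We let $k\to\infty$ and then take the supremum over $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:iter}

Suppose that $\mathcal V$ is totally bounded. Every sequence in $\mathcal V$ then has a Cauchy subsequence. The pointwise lower limit of this subsequence on $E$ is concave, positively homogeneous and $\Lambda$-Lipschitz, and it is a limit for $|\cdot|_\X$. We always choose limits in this way.

Let $\vartheta^i=\theta^{k_i}_{>t_i}$ be tails with $k_i\to\infty$ and $|\vartheta^i|\to m$, and let $V$ be an accumulation point of $(V_{\vartheta^i})_i$. We claim that
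\begin{equation}\label{eq:claim}
PV=V\text{ on }\X,\qquad |V-(\Phi_{m/n})^n0|_\X\le\Lambda DK/n\quad\text{for all }n\ge1 .
\end{equation}
For $m=0$ all these functions vanish. Let $m>0$, fix $n$, and put $h=m/n$. By Remark \ref{rem:TV}, the largest term of $\vartheta^i$ tends to $0$. So for large $i$ we can cut $\vartheta^i$ into $n$ consecutive words $\alpha^{i,n},\dots,\alpha^{i,1}$ whose masses tend to $h$, followed by a tail whose mass tends to $0$. The total variation of each word tends to $0$.

Let $\varphi^i_0$ be the value of the last tail, and let $\varphi^i_j=\Psi_{\alpha^{i,j}}\varphi^i_{j-1}$. By \eqref{eq:dpp}, these functions belong to $\mathcal V$ and $\varphi_n^i=V_{\vartheta^i}$. Along a subsequence, $\varphi^i_j\to\varphi_j$ for every $j$, with $\varphi_0=0$ and $\varphi_n=V$. By Lemma \ref{lem:basic}(b), $\Psi_{\alpha^{i,j}}\varphi_{j-1}\to\varphi_j$. Since $P0=0$, Proposition \ref{pro:block} applies successively for $j=1,\dots,n$ and yields
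$$P\varphi_j=\varphi_j\text{ on }\X,\qquad |\varphi_j-\Phi_h\varphi_{j-1}|_\X\le DKh^2 .$$
With \eqref{eq:PhiLip} we obtain $|V-(\Phi_h)^n0|_\X\le ne^{K}DKh^2$, which proves \eqref{eq:claim}.

By \eqref{eq:claim}, the sequence $(\Phi_{m/n})^n0$ has a limit $V^*_m$, and this is the only accumulation point of $(V_{\vartheta^i})_i$. Therefore
\begin{equation}\label{eq:cc}
k_i\to\infty\ \text{ and }\ |\theta^{k_i}_{>t_i}|\to m\qquad\Longrightarrow\qquad V_{\theta^{k_i}_{>t_i}}\to V^*_m .
\end{equation}
Every $m\in[0,1]$ occurs in this way, because $\sup_t\theta^k_t\to0$.

To see that $V^*_m$ is continuous in $m$, let $m_i\to m$. Choose a tail of some $\theta^{k_i}$, with $k_i\ge i$, whose mass is within $1/i$ of $m_i$ and whose value is within $1/i$ of $V^*_{m_i}$. Then \eqref{eq:cc} shows that $V^*_{m_i}\to V^*_m$. The convergence in (i) now follows from \eqref{eq:cc} and the compactness of $[0,1]$. Part (ii) is \eqref{eq:claim}.

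Conversely, suppose that the convergence in (i) holds, and let $\delta>0$. For all large $k$, the continuation values lie within $\delta$ of the compact set $\{V^*_m:m\in[0,1]\}$. For each of the remaining $k$, they form a sequence that tends to $0$ as $t\to\infty$. Hence $\mathcal V$ is totally bounded.

Finally, the elements of $\mathcal V$ are positively homogeneous and $\Lambda$-Lipschitz. In finite dimension, Ascoli's theorem on the unit ball gives (iii). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:unif}}\label{sec:unif}

A controller who does not know $\theta$ cannot compute the state $x_t$. He will instead keep track of a linear form, which represents the cost that he aims at. This uses the description of concave values by sets of vectors \cite{SS}.

Write $g(x,a)=\langle c(a),x\rangle$ with $c(a)\in E^*$. For a concave $\varphi\in\HH$, let
$$Z(\varphi)=\{z\in E^*:\ \langle z,x\rangle\ge\varphi(x)\text{ for all }x\}.$$
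This set is compact and convex, its elements have norm at most $\Lip\varphi$, and $\varphi(x)=\min_{z\in Z(\varphi)}\langle z,x\rangle$. The Hausdorff distance between $Z(\varphi)$ and $Z(\varphi')$ is $|\varphi-\varphi'|_E$.

Fix $h=1/n$ and $m\in\{h,2h,\dots,1-h\}$. Put $\varphi=V^*_m$ and $Z=Z(\varphi)$. A \emph{plan} is a pair $\omega=(\sigma,z)$, where $\sigma$ is a strategy and $z$ assigns an element of $Z$ to each history, in such a way that
\begin{equation}\label{eq:plan}
z(\s)=\sum_sM(\sigma(\s),s)^*z(\s s)\qquad\text{for every history }\s .
\end{equation}
Plans form a compact metrizable space for the product topology. A \emph{mixed plan} is a probability on this space. Functions of plans are extended to mixed plans by integration.

The identity $P\varphi=\varphi$ has two consequences. First, the right-hand side of \eqref{eq:plan} belongs to $Z$ whenever the vectors $z(\s s)$ do. We can therefore \emph{graft}: choose the actions of the first $t$ stages, attach any plan to each history of length $t$, and define $z$ on shorter histories by \eqref{eq:plan}. Second, for every $x$ there is a plan with $\langle z(\emptyset),x\rangle=\varphi(x)$. Indeed, $P^T\varphi=\varphi$ provides such a pair $(\sigma,z)$ satisfying \eqref{eq:plan} on the histories of length less than $T$, and we take a cluster point as $T\to\infty$.

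For a word $\alpha$ of length $T$, the cost vector of a plan is
$$\Gamma_\alpha(\omega)=\sum_{t=1}^T\alpha_t\sum_{\s\in S^{t-1}}(M^\alpha_\s)^*c(\sigma(\s))+\sum_{\s\in S^T}(M^\alpha_\s)^*z(\s).$$
The two facts above give $\Psi_\alpha\varphi(x)=\min_\omega\langle\Gamma_\alpha(\omega),x\rangle$, and so
\begin{equation}\label{eq:hull}
Z(\Psi_\alpha\varphi)=\operatorname{conv}\{\Gamma_\alpha(\omega):\omega\text{ is a plan}\}.
\end{equation}
Set $d(\s)=c(\sigma(\s))+\sum_sN(\sigma(\s),s)^*z(\s s)$, and define
$$w_0(\omega)=z(\emptyset),\qquad w_t(\omega)=\sum_{\s\in S^{t-1}}M_\s^*\,d(\s)\quad(t\ge1).$$
All these vectors have norm at most $C$. Telescoping with \eqref{eq:plan} gives
$$\Gamma_\alpha=w_0+\sum_t\alpha_t\sum_{\s\in S^{t-1}}(M_\s^\alpha)^*d(\s),$$
and hence, by \eqref{eq:mass},
\begin{equation}\label{eq:lin}
\Big\|\Gamma_\alpha-w_0-\sum_t\alpha_tw_t\Big\|\le C|\alpha|^2 .
\end{equation}

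Put $W_t=(w_0,w_{t+1},w_{t+2},\dots)$. The next lemma says that any initial part of a plan can be simulated in bounded time. It plays the role of the bounded-time approximation of reachable sets in \cite{R11,LQR}.

\begin{lem}\label{lem:ff}
For every $\delta>0$ there is an integer $t_0$ with the following property. For every plan $\omega$ and every $t\ge0$, there are a mixed plan $\pi$ and an integer $t'\le t_0$ such that each coordinate of $W_t(\omega)-W_{t'}(\pi)$ has norm at most $\delta$.
\end{lem}

\begin{proof}
Let $\omega_\s$ be the continuation of $\omega$ after the history $\s$. Coordinate by coordinate,
\begin{equation}\label{eq:cont}
W_t(\omega)=\sum_{\s\in S^t}M_\s^*\,W_0(\omega_\s).
\end{equation}
Applying \eqref{eq:mass} to a basis of $E$, we find a number $R$, independent of $\omega$ and $t$, such that the operator norms satisfy $\sum_{\s\in S^t}\|M_\s\|\le R$.

Partition the unit sphere of the space of operators into finitely many cells of diameter at most $\delta'$, and pick a point $B_i$ in each cell $i$. Say that $\s\in S^t$ has type $i$ if $M_\s\ne0$ and $M_\s/\|M_\s\|$ lies in cell $i$. Let $\rho_i(\omega,t)$ be the sum of $\|M_\s\|$ over the histories of type $i$. The vectors $\rho(\omega,t)$ form a bounded set in a finite-dimensional space. So finitely many pairs $(\omega',t')$ give vectors that are $\delta'$-dense in this set for the $\ell^1$ norm. Let $t_0$ be the largest of these $t'$.

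Given $(\omega,t)$, let $\pi_i$ be the mixture of the plans $\omega_\s$ over the histories of type $i$, with weights proportional to $\|M_\s\|$. If there is no such history, let $\pi_i$ be arbitrary. By \eqref{eq:cont}, each coordinate of $W_t(\omega)$ is within $CR\delta'$ of the corresponding coordinate of
$$\sum_i\rho_i(\omega,t)\,B_i^*\,W_0(\pi_i).$$
Take one of the chosen pairs $(\omega',t')$ with $\|\rho(\omega,t)-\rho(\omega',t')\|_1\le\delta'$. Define $\pi$ by using the actions of $\omega'$ for $t'$ stages, and grafting at each history of type $i$ a plan drawn from $\pi_i$. At histories without a type, graft any plan. By \eqref{eq:cont} again, $W_{t'}(\pi)$ is within $CR\delta'$ of the same sum with $\rho_i(\omega',t')$ in place of $\rho_i(\omega,t)$. The total error is at most $C(2R+1)\delta'$, and we choose $\delta'$ accordingly.
\end{proof}

\begin{lem}\label{lem:stat}
For every $\bar z\in Z(V^*_{m+h})$ there are a mixed plan $\pi$ and a number $\eta'>0$ such that $\|\Gamma_\alpha(\pi)-\bar z\|\le Ch^2$ for every word $\alpha$ with $\big||\alpha|-h\big|\le h^2$ and $TV(\alpha)\le\eta'$.
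\end{lem}

\begin{proof}
Let $\alpha^T$ be the constant word of length $T$ and mass $h$. Apply Theorem \ref{thm:main}(i) to the uniform evaluations on $nT$ stages. Together with \eqref{eq:dpp} and Lemma \ref{lem:basic}(b), it shows that $\Psi_{\alpha^T}\varphi\to V^*_{m+h}$ as $T\to\infty$. By \eqref{eq:hull} and \eqref{eq:lin}, there are finitely supported mixed plans $\pi^T$ such that
\begin{equation}\label{eq:target}
\limsup_{T\to\infty}\Big\|w_0(\pi^T)+\frac hT\sum_{t=1}^Tw_t(\pi^T)-\bar z\Big\|\le Ch^2 .
\end{equation}
Consider the averages $\frac1T\sum_{t=0}^{T-1}W_t(\pi^T)$. Their coordinates of indices $j\ge1$ and $1$ differ by $O(j/T)$. So they have a cluster point, for the product topology, of the form $(\bar w_0,\bar w,\bar w,\dots)$. By \eqref{eq:target},
$$\|\bar w_0+h\bar w-\bar z\|\le Ch^2 .$$

Take $t_0$ from Lemma \ref{lem:ff} with $\delta=h^2$. For each $t$, the set $\{W_t(\pi):\pi\text{ is a mixed plan}\}$ is convex and compact for the product topology. Form the convex hull of the union of these sets over $t\le t_0$, and add to it the set of sequences whose coordinates have norm at most $h^2$. The result is again convex and compact. By Lemma \ref{lem:ff} it contains all the sequences $W_t(\omega)$, and hence it contains the cluster point.

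Thus there are a probability $(\nu_t)_{0\le t\le t_0}$ and mixed plans $\pi_t$ such that
$$\Big\|\sum_t\nu_tw_0(\pi_t)-\bar w_0\Big\|\le h^2,\qquad\Big\|\sum_t\nu_tw_{t+j}(\pi_t)-\bar w\Big\|\le h^2\quad\text{for all }j\ge1 .$$
Let $\pi=\sum_t\nu_t\pi_t$. For $t\le t_0$ we have
$$\Big\|\sum_j\alpha_jw_j(\pi_t)-\sum_j\alpha_jw_{t+j}(\pi_t)\Big\|\le C\|\alpha-\T^t\alpha\|_1\le Ct_0\,TV(\alpha).$$
Combining these estimates with \eqref{eq:lin}, we obtain $\|\Gamma_\alpha(\pi)-\bar z\|\le C\big(h^2+t_0\,TV(\alpha)\big)$. It suffices to take $\eta'=h^2/(t_0+1)$.
\end{proof}

We can now finish the proof. For $j=2,\dots,n$, choose a finite $h^2$-dense subset of $Z(V^*_{jh})$. Apply Lemma \ref{lem:stat}, with $m=(j-1)h$, to each of its points. By Remark \ref{rem:TV}, there is $\eta>0$ such that, if $TV(\theta)\le\eta$, each of the $n-1$ blocks of $\theta$ that end with a tick satisfies the conditions of the lemma for all these finitely many points.

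The strategy starts with a vector $\bar z\in Z(V^*)$ such that $\langle\bar z,x\rangle=V^*(x)$. At the beginning of a block it holds a vector of $Z(V^*_{jh})$. It rounds this vector to the finite subset, and draws a plan $(\sigma,z)$ from the corresponding mixed plan. It follows $\sigma$ until the next tick. It then adopts the vector $z(\s)\in Z(V^*_{(j-1)h})$, where $\s$ is the history of signals in the block. After the last tick it plays a fixed action. This is an $n$-clock strategy.

Fix $\theta$ with $TV(\theta)\le\eta$. Let $H_j(\bar z)\in E^*$ be the expected cost vector of the rest of the play, from the beginning of the block in which the strategy holds $\bar z\in Z(V^*_{jh})$. Put $e_j=\sup_{\bar z}\|H_j(\bar z)-\bar z\|$. The mass that remains after the last tick is at most $h$, and $\Lip V^*_h\le\Lambda h$. Hence $e_1\le2\Lambda h$. For $j\ge2$, let $\alpha$ be the word of the current block. By \eqref{eq:mass} and Lemma \ref{lem:stat},
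$$e_j\le e^{K|\alpha|}e_{j-1}+Ch^2 .$$
The masses of the blocks add up to at most $1$, so $e_n\le\Lambda(e_1+Cnh^2)$. The expected cost of the strategy is at most $V^*(x)+e_n\|x\|$, which proves the theorem. \hfill$\Box$

\section{Discussion on longer horizons}\label{sec:long}

For a fully observed process of the form \eqref{eq:pomdp} with finitely many states and actions, $v_\lambda^\eps$ is a semi-algebraic function of $(\eps,\lambda)$. It therefore has a limit along $\lambda=\eps^r$ for every rational $r>0$. In the generality of Corollary \ref{cor:pomdp}, by contrast, the condition $\kappa<\infty$ cannot be weakened.

\begin{pro}\label{pro:long}
(i) In Example \ref{exa:machine}, which has four states and two actions, $v^\eps_\lambda$ has no limit as $\eps\to0$ with $\lambda=\eps^{1+\delta}$.\\
(ii) Let $\lambda(\eps)>0$ be any function with $\eps/\lambda(\eps)\to\infty$. There is a fully observed process of the form \eqref{eq:pomdp}, with three states and countably many actions, for which $v^\eps_{\lambda(\eps)}$ has no limit.
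\end{pro}

The workshop of Example \ref{exa:machine} is adapted from Ziliotto's two-player game without a limit value \cite{Z}, and the actions in (ii) are adapted from Sorin and Vigeral \cite{SV}. Here the rare breakdown takes the place of the second player.

\medskip
\begin{proof}
In both parts we start from a working machine, and only the workshop differs. Put $\beta=1-\lambda$. Let $\tau$ be the number of stages from the entry into the workshop until the machine works again, with $\tau=\infty$ if it never does. Let $\ell=1-\sup\mathbb E[\beta^\tau]$, the supremum being taken over the strategies in the workshop. The optimal discounted working time $G=1-v^\eps_\lambda$ satisfies $G=\lambda+\beta(1-\eps\ell)G$. Hence
\begin{equation}\label{eq:G}
G=\frac1{1+\beta\,\eps\ell/\lambda}.
\end{equation}

(i) When the current run of heads has length $n$, the machine is faulty with probability $2^{-\delta n}$. This is a discounted stopping problem in the variable $n$. It has an optimal stationary strategy, which restarts the machine when $n$ first reaches some level. The waiting time for $n$ consecutive heads has a generating function $f_n$, evaluated at $\beta$, given by
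$$\frac1{f_n}=1+\frac{2\lambda}{1+\lambda}\big((2/\beta)^n-1\big).$$
Thus $\ell=\min_n\ell_n$, where $\ell_n=1-\beta f_n(1-2^{-\delta n})$.

Let $\lambda=\eps^{1+\delta}$ and $u=\eps2^n$. Uniformly for $u$ in a compact subset of $(0,\infty)$, we have $\beta^n\to1$ and
$$\eps^{-\delta}\ell_n=2u+u^{-\delta}+o(1).$$
Moreover $\ell_n\ge\max\{1-f_n,2^{-\delta n}\}$, where the first term increases with $n$ and the second decreases. So the optimal $u$ stays in a compact subset of $(0,\infty)$. Along $\eps=\gamma2^{-j}$, with $\gamma>0$ fixed and $j\to\infty$, we obtain
$$\frac{\eps\ell}\lambda\longrightarrow\min_{u\in\gamma2^{\mathbb Z}}\big(2u+u^{-\delta}\big).$$
The function $2u+u^{-\delta}$ has a unique minimizer on $(0,\infty)$, so this limit depends on $\gamma$. By \eqref{eq:G}, the value has no limit.

(ii) The workshop is now a single state. Action $j\ge1$ ends the repair with probability $\eps_j$. In that case the machine is scrapped with probability $r_j=\lambda(\eps_j)/\eps_j$, and works otherwise. Then
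$$1-\ell=\sup_j\ (1-r_j)\,\frac{\beta\eps_j}{\lambda+\beta\eps_j},$$
and consequently
\begin{equation}\label{eq:two}
\inf_j\max\Big\{\frac{\eps r_j}\lambda,\ \frac\eps{\lambda+\eps_j}\Big\}\le\frac{\eps\ell}\lambda\le\inf_j\Big(\frac{\eps r_j}\lambda+\frac\eps{\eps_j}\Big).
\end{equation}
Take $\eps_1<1$ so small that $\lambda(\eps)\le\eps$ on $(0,\eps_1]$. Given $\eps_1,\dots,\eps_j$, choose $\eps_j'<\eps_j$ with $\lambda(\eps'_j)/\eps'_j\le\frac1j\min_{i\le j}r_i$, and set $\eps_{j+1}=\eps_j'/j$.

At $\eps=\eps_j$ the right-hand side of \eqref{eq:two} is at most $2$, so $G\ge\frac13$. At $\eps=\eps'_j$, the first term of the maximum is at least $j$ for the actions $i\le j$, and the second is at least $j/2$ for the actions $i>j$. So $G\to0$ along $(\eps_j')_j$, and the value has no limit.
\end{proof}

\end{document}
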